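# Semigraphoids as Factors of Infinite Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide the elements of a matroid into finitely many blocks and record which two blocks are skew after the contraction of some other blocks. The result is a semigraphoid, called a factor of the matroid. The factors of finite matroids are the semimatroids, a class defined by linear inequalities. Here infinite matroids are admitted. The factors are then exactly the relations that obey one combinatorial rule, the semigraphoid axiom extended from the squares of a Boolean cube to all its cycles. Countable finitary matroids suffice. More generally, the systems of finite or infinite local connectivities between the blocks are characterized, which extends Helgason's expansion of integer polymatroids to infinite values.

Consequently, the conditional independences among finitely many arbitrary random variables always form a factor of a matroid. The factors of matroids are closed under duality and expansions, and as the number of blocks grows, almost none of them comes from a finite matroid.

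*Keywords:* Semigraphoid, Conditional independence, Infinite matroid, Local connectivity, Polymatroid, Factor, Expansion.

## 1. Introduction

Two disjoint sets in a matroid are skew if the union of a base of one and a base of the other is independent. Skewness after the contraction of a third set is the matroid form of conditional independence, and it satisfies the semigraphoid axioms [12]. Let the ground set be divided into blocks $E_i$, indexed by a finite set $N$. The statements '$E_i$ and $E_j$ are skew once the blocks $E_k$, $k\in K$, are contracted' then make up a semigraphoid over $N$. In the terminology of Matúš [10], it is a factor of the matroid.

The factors of finite matroids are known. By a theorem of Helgason [5], every integer polymatroid arises by grouping the elements of a matroid. These factors are therefore the semimatroids [9], also called structural semigraphoids [16], which correspond to the faces of the cone of submodular functions. Not every semigraphoid is of this kind, not even every coarsest one [6]. Matúš introduced expansions of semigraphoids, but observed in Remark 17 of [10] that they do not provide a counterpart of Helgason's construction. Skewness, however, makes sense without a finite rank function. This suggests the question studied here: *which semigraphoids can be expanded to a matroid if the blocks may be infinite?*

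The question does not seem to have been considered. Chen [3] axiomatized the semigraphoids of finite matroids with one-element blocks. Paolini and Väänänen [11] proved a completeness theorem for unconditional independence of finite sets in finitary matroids and left the conditional case open. A theory of skewness in the general infinite matroids of [1] is developed in [4].

The answer is Theorem 2 in Section 7. For a fixed $i\in N$, view the statement '$i$ is independent of $j$ given $K$' as the edge between $K$ and $K\cup\{j\}$ in the cube of subsets of $N-\{i\}$. The *cycle rule* says that if all ascending edges of a closed walk in this cube are independences, then so are all descending edges. For squares this is the semigraphoid axiom. A relation over a finite set is a factor of a matroid if and only if it obeys the cycle rule, and the matroid can be taken countable and finitary. The result is a special case of Theorem 1, which characterizes the local connectivities between the blocks numerically, with the value $\infty$ allowed.

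The rule itself is not new. It is the reachability criterion of Sagiv and Walecka [13], who proved it complete for embedded multivalued dependencies that all share one side. Studený [15] used instances of it to show that probabilistic conditional independence has no finite axiomatization. What is new is a semantics for which the rule is complete with no restriction on the statements. By contrast, the general implication problem is undecidable for database relations [7] and for discrete random variables [8].

Sections 2 and 3 contain definitions and examples, and Section 4 proves that the rule is necessary. In Section 5 it is used to obtain a function 'rank of $i$ over $K$' for each $i$ separately. These functions need not be the increments of a common rank function, and this is the main obstacle. It is overcome in Section 6 by adding pieces of finite rank to the blocks in turn, each piece acting on all earlier ones as its whole block would. The last two sections deal with constructions from [10] and with other kinds of representation.

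## 2. Basic definitions and facts

The notation follows [10]. The set $N$ is finite and nonempty, unions are written by juxtaposition, and elements are identified with singletons. The set $\mathcal R(N)$ consists of the couples $(ij|K)$ where $ij$ is a two-element subset of $N$ and $K\subseteq N-ij$. Its subsets are *relations* over $N$. A relation $\mathcal L$ is a *semigraphoid* if
$$\{(ik|K),(ij|kK)\}\subseteq\mathcal L\iff\{(ij|K),(ik|jK)\}\subseteq\mathcal L .$$
For disjoint $I,J,K\subseteq N$, the set $(I,J|K)_\star$ consists of the couples $(ij|L)$ with $i\in I$, $j\in J$ and $K\subseteq L\subseteq IJK-ij$.

For a real set function $f$ put
$$\delta f(uv|Z)=f(uZ)+f(vZ)-f(Z)-f(uvZ).$$
A *polymatroid* on a possibly infinite set is a nondecreasing real function $h$ on its finite subsets with $h(\emptyset)=0$ and $\delta h\geqslant0$. A *semimatroid* over $N$ is the zero set of $\delta h$ in $\mathcal R(N)$ for a polymatroid $h$ on $N$. Since the cone of polymatroids is rational, $h$ can be taken integer.

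**Definition 1.** For $i\in N$, an *$i$-cycle* is a sequence $K_0,K_1,\dots,K_m=K_0$ of subsets of $N-i$ in which consecutive sets differ in exactly one element. A step from $K$ to $jK$ is an *ascent*, a step from $jK$ to $K$ is a *descent*, and both carry the *label* $(ij|K)$.

**Definition 2.** A *weight* over $N$ is a function $\Delta\colon\mathcal R(N)\to\{0,1,2,\dots,\infty\}$. It is *balanced* if, for every $i\in N$ and every $i$-cycle, the sum of $\Delta$ over the labels of the ascents equals its sum over the labels of the descents. Labels are counted with multiplicity, and both sums may be infinite. A relation $\mathcal L$ is *balanced* if the weight $\Delta_{\mathcal L}$, equal to $0$ on $\mathcal L$ and to $\infty$ elsewhere, is balanced.

Since cycles can be reversed, $\mathcal L$ is balanced if and only if it obeys the cycle rule: *whenever $\mathcal L$ contains the labels of all ascents of an $i$-cycle, it contains the labels of all its descents.* If $\Delta$ is balanced, so are the relations $\{\Delta=0\}$ and $\{\Delta<\infty\}$.

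For a balanced weight, the $i$-cycle $K,kK,jkK,jK,K$ gives the chain rule
$$\Delta(ik|K)+\Delta(ij|kK)=\Delta(ij|K)+\Delta(ik|jK).\tag{1}$$
Hence balanced relations are semigraphoids. If $h$ is an integer polymatroid on $N$, then $\delta h(ij|K)=p(K)-p(jK)$ where $p(K)=h(iK)-h(K)$. Thus $\delta h$ is balanced, and so is every semimatroid.

*Remark 1.* Given $\mathcal L$ and $i$, let $\mathcal D_i(\mathcal L)$ be the digraph on the subsets of $N-i$ whose arcs are all descents and those ascents that have labels in $\mathcal L$. The cycle rule says that $(ij|K)\in\mathcal L$ whenever $jK$ is reachable from $K$ in $\mathcal D_i(\mathcal L)$. Adding such couples repeatedly produces the smallest balanced relation containing $\mathcal L$, its *balanced closure*, in time polynomial in $2^{|N|}$.

## 3. Examples

*Example 1.* This example is from [13, 15]. Let $N=\{0,1,\dots,m\}$, $m\geqslant3$, and let $\mathcal C_m$ consist of the couples $(0s\,|\,s+1)$, $1\leqslant s\leqslant m$, where $m+1$ is read as $1$. It is a semigraphoid because all conditioning sets have the same size. It is not balanced, as the $0$-cycle
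$$\{m\},\ \{m-1,m\},\ \{m-1\},\ \dots,\ \{1,2\},\ \{1\},\ \{1,m\},\ \{m\}$$
shows. A cycle whose ascents have labels in a proper subset of $\mathcal C_m$ can only go back and forth along one edge. The lengths of the cycles in Definition 2 therefore cannot be bounded independently of $N$.

*Example 2.* Let $P$ be a family of disjoint pairs in $N$ and $\mathcal F_P=\{(ij|K)\in\mathcal R(N);\ ij\in P\}$. *Every weight that is infinite outside $\mathcal F_P$ is balanced.* Indeed, if an $i$-cycle changes an element $j$ with $ij\notin P$, it both adds and removes $j$, so both sums are infinite. Otherwise it goes back and forth along one edge. In particular, every subset of $\mathcal F_P$ is a balanced relation.

Take $N=\{1,2,3,4\}$ and $P=\{12,34\}$. For a polymatroid $h$ on $N$, the values of $\Delta=\delta h$ on the eight couples of $\mathcal F_P$ satisfy the identity
$$\begin{aligned}&\Delta(12|\emptyset)+\Delta(12|34)+\Delta(34|1)+\Delta(34|2)\\&\qquad=\Delta(34|\emptyset)+\Delta(34|12)+\Delta(12|3)+\Delta(12|4).\end{aligned}\tag{2}$$
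Studený [14] used it to show that the semigraphoid axioms are incomplete for discrete random variables. The four couples on the left form a balanced relation $\mathcal S$ that is not a semimatroid.

## 4. Local connectivity

Matroids are possibly infinite, in the sense of [1], and all infinite cardinalities are written as $\infty$. A matroid is *finitary* if a set is independent whenever its finite subsets are. The following facts from [1] will be used. Restrictions $M|A$ and contractions $M/B$ are matroids, and they combine as in the finite case. If $V$ is a base of $M|B$, a set $U$ disjoint from $B$ is independent in $M/B$ exactly when $UV$ is independent in $M$. There is a base between any independent set and any spanning set containing it. Finally, by Lemma 3.7 of [1],

(B) *if $U,U'$ are bases of one matroid and $U-U'$ is finite, then $|U-U'|=|U'-U|$.*

By (B), the complements of all bases have the same size, the *nullity* of the matroid. Let $A$ and $B$ be disjoint, and let $U$ and $V$ be bases of $M|A$ and $M|B$. The *local connectivity* $\sqcap_M(A,B)$ is the nullity of $M|UV$, cf. [2, 4]. The sets are *skew* if it is zero. In a finite matroid with rank function $r$ it equals $r(A)+r(B)-r(AB)$.

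**Lemma 1.** *The local connectivity does not depend on the choice of bases. Every base $U$ of $M|A$ contains a base $U'$ of $(M/B)|A$, every base $U'$ of $(M/B)|A$ is contained in a base $U$ of $M|A$, and $\sqcap_M(A,B)=|U-U'|$ for each such nested pair.*

*Proof.* A set $U'\subseteq A$ is a base of $(M/B)|A$ if and only if $U'V$ is a base of $M|AB$. Since $UV$ spans $AB$, there is a base of $M|AB$ between $V$ and $UV$. Conversely, $U'$ is independent in $M$ and extends to a base of $M|A$. For a nested pair, $U'V$ is a base of $M|UV$, whose nullity is thus $|U-U'|$. This number does not involve $V$. By symmetry, the nullity does not depend on $U$ either. $\square$

Three nested bases give, for disjoint $A,B,C$,
$$\sqcap_M(A,BC)=\sqcap_M(A,B)+\sqcap_{M/B}(A,C).\tag{3}$$

**Definition 3.** A matroid $M$ is *partitioned over $N$* if its ground set is given as a disjoint union of blocks $E_i$, $i\in N$. With $E_K=\bigcup_{k\in K}E_k$, its weight is
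$$\Delta_M(ij|K)=\sqcap_{M/E_K}(E_i,E_j).$$
The relation $[M]=\{\Delta_M=0\}$ is a *factor* of $M$.

Empty blocks are allowed, as they can be replaced by loops.

**Lemma 2.** *The inclusion $(I,J|K)_\star\subseteq[M]$ holds if and only if $E_I$ and $E_J$ are skew in $M/E_K$.*

*Proof.* Order $I$ and $J$ linearly. By (3) and symmetry, $\sqcap_{M/E_K}(E_I,E_J)$ is the sum of the numbers $\Delta_M(ij|KI_{<i}J_{<j})$ over $i\in I$ and $j\in J$. These couples lie in $(I,J|K)_\star$, and each couple of $(I,J|K)_\star$ occurs for suitable orders. $\square$

Applied to one-element blocks, Lemma 2 shows that for finite $M$ the relation $[M]$ is the factor, in the sense of [10], of the semigraphoid of $M$.

**Proposition 1.** *The weight of every matroid partitioned over $N$ is balanced.*

*Proof.* Let $K_0,\dots,K_m$ be an $i$-cycle. By Lemma 1, bases $U_s$ of $(M/E_{K_s})|E_i$ can be chosen successively so that an ascent with label $(ij|K)$ removes $\Delta_M(ij|K)$ elements, and a descent with this label adds that many.

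Suppose that the sum over the ascents is finite. Then only finitely many elements are ever removed, so $U_0-U_m$ is finite. Since $U_0$ and $U_m$ are bases of the same matroid, $U_m-U_0$ has the same finite size by (B). If some descent added infinitely many elements, all but finitely many of them would lie in $U_m-U_0$. Hence every step is finite, and counting elements shows that the two sums are equal.

If the sum over the descents is finite, reverse the cycle. In the remaining case both sums are infinite. $\square$

In a finitary matroid, an element spanned by a set is spanned by a finite subset of it. Contractions are again finitary, and the rank $r_{M/B}(A)$ of a finite set $A$ is the minimum of $r_M(AB')-r_M(B')$ over the finite sets $B'\subseteq B$.

**Lemma 3.** *Let $A,B$ be disjoint sets in a finitary matroid $M$. The difference $r_M(A')-r_{M/B}(A')$ is nondecreasing in the finite set $A'\subseteq A$, and its supremum is $\sqcap_M(A,B)$.*

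*Proof.* An element of $A$ spanned by $A'$ in $M$ is spanned by $A'$ in $M/B$, whence the monotonicity. Take $U'\subseteq U$ as in Lemma 1. Each finite $A'$ is spanned in $M$ by a finite set $W\subseteq U$. After adding finitely many elements of $U'$ to $W$, the set $W\cap U'$ spans $W$ in $M/B$. The difference at $A'W$ is then $|W|-|W\cap U'|=|W-U'|$. Since $W$ can be made to contain any finite subset of $U$, the supremum is $|U-U'|$. $\square$

## 5. Potentials

A balanced weight splits, for each $i$, into a finite part and an infinite part. The finite part is the gradient of a function. The infinite part prescribes only an order, and this leaves room for the strict inequality (P3) below.

**Lemma 4.** *Let $\Delta$ be a balanced weight and $i\in N$. There are integer functions $\chi_i$ and $\varphi_i$ on the subsets of $N-i$, both vanishing at $N-i$, such that*

(P1) *if $\Delta(ij|K)<\infty$, then $\chi_i(K)-\chi_i(jK)=\Delta(ij|K)$ and $\varphi_i(K)=\varphi_i(jK)$;*

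(P2) *if $\Delta(ij|K)=\infty$, then $\varphi_i(K)>\varphi_i(jK)$;*

(P3) *if $\Delta(ij|kK)=\Delta(ik|jK)=\infty$, then $\delta\varphi_i(jk|K)>0$.*

*Proof.* Join $K$ to $jK$ whenever $\Delta(ij|K)$ is finite. In this graph the signed sum of $\Delta$ along any closed walk is zero. Hence $\chi_i$ can be set to zero at one vertex of each component, at $N-i$ in its own component, and extended according to (P1).

Let $a(K)$ be the number of sets reachable from $K$ in $\mathcal D_i(\{\Delta<\infty\})$, including $K$ itself. All descents are arcs, so $a(K)\leqslant a(jK)$, with equality if $\Delta(ij|K)$ is finite. If $\Delta(ij|K)=\infty$, then $jK$ is not reachable from $K$. Otherwise a path from $K$ to $jK$, closed by the descent to $K$, would be an $i$-cycle with a finite sum over the ascents and an infinite sum over the descents. Thus $a(K)<a(jK)$ in this case.

The function $\varphi_i(K)=2^{a(N-i)}-2^{a(K)}$ therefore satisfies (P1) and (P2). Under the assumption of (P3), both $a(jK)$ and $a(kK)$ are smaller than $a(jkK)$, and so
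$$2^{a(jK)}+2^{a(kK)}\leqslant2^{a(jkK)}<2^{a(jkK)}+2^{a(K)}.\qquad\square$$

If $\Delta=\Delta_{\mathcal L}$ for a balanced relation $\mathcal L$, this construction gives $\chi_i=0$.

## 6. Polymatroid expansions

Let $T=\{1,2,\dots\}$, with the elements of $N$ renamed if necessary so that $N\cap T=\emptyset$. Fix a mapping $c\colon T\to N$ that takes each value infinitely often, and write $T_K=c^{-1}(K)$. For a polymatroid $h$ on $T$ and a finite set $X\subseteq T-T_K$, let $h(X|T_K)$ be the infimum of $h(XY)-h(Y)$ over the finite sets $Y\subseteq T_K$. This difference is nonincreasing in $Y$.

**Definition 4.** A polymatroid $h$ on $T$ is a *polymatroid expansion* of a weight $\Delta$ if, for all $(ij|K)\in\mathcal R(N)$,
$$\Delta(ij|K)=\sup\{h(X|T_K)-h(X|T_{jK})\,;\ X\subseteq T_i\text{ finite}\}.$$

Fix a balanced weight $\Delta$ and functions $\chi_i,\varphi_i$ as in Lemma 4. Integers $w_t$, $t\in T$, will be chosen below. For $t\in T$, $i=c(t)$ and $K\subseteq N$ put
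$$\psi_t(K)=\begin{cases}\chi_i(K)+w_t\,\varphi_i(K)&\text{if }i\notin K,\\0&\text{if }i\in K.\end{cases}$$
Let $S_t=N\cup\{1,\dots,t\}$. Define an integer function $f$ on the finite subsets of $N\cup T$ by $f=0$ on the subsets of $S_0=N$ and
$$f(tZ)=\psi_t(Z\cap N)+f(iZ),\qquad Z\subseteq S_{t-1},\quad i=c(t).\tag{4}$$
Explicitly, for $K\subseteq N$ and finite $X\subseteq T$,
$$f(KX)=\sum_{t\in X}\psi_t\big(K\cup c(X_{>t})\big),\qquad X_{>t}=\{s\in X;\ s>t\}.\tag{5}$$
The number $f(KX)$ is intended to be the rank of $X$ after the contraction of $T_K$. Each $\psi_t$ vanishes on the sets that miss at most one element of $N$, and hence
$$f(Z)=0\quad\text{whenever }|N-Z|\leqslant1.\tag{6}$$
For distinct $u,v\in N\cup T$ and a finite set $Z$ avoiding them, put
$$\Gamma(uv|Z)=\delta f(uv|Z)+\Delta(uv|Z\cap N),$$
where the last term is read as $0$ unless both $u$ and $v$ are in $N$.

**Lemma 5.** *Integers $w_t\geqslant t$ can be chosen so that $\Gamma\geqslant0$ everywhere.*

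*Proof.* The values of $\Gamma$ on $\mathcal R(S_t)$ depend only on $w_1,\dots,w_t$, and $\Gamma=\Delta$ on $\mathcal R(S_0)$. Assume that $\Gamma\geqslant0$ on $\mathcal R(S_{t-1})$. It suffices to show that each of the finitely many new values is nonnegative for all large $w_t$.

The new couples have the form $(tv|Z)$ or $(uv|tZ)$ with $u,v,Z$ inside $S_{t-1}$. Write $i=c(t)$, $\psi=\psi_t$ and $K=Z\cap N$. By (4), $f(tZ')=f(Z')$ whenever $i\in Z'\subseteq S_{t-1}$. So if $i\in Z$, then $\Gamma(tv|Z)=0$ and $\Gamma(uv|tZ)=\Gamma(uv|Z)$. Let $i\notin Z$. Four cases remain.

1. *The couples $(tv|Z)$ with $v\ne i$.* By (4),
$$\Gamma(tv|Z)=\delta f(iv|Z)+\psi(K)-\psi\big((vZ)\cap N\big).$$
This equals $\Gamma(iv|Z)$ if $v\in T$. By (P1), the same holds if $v\in N$ and $\Delta(iv|K)$ is finite. Otherwise the value tends to infinity with $w_t$ by (P2).

2. *The couples $(ti|Z)$.* Here $\Gamma(ti|Z)=f(tZ)-f(Z)$. Once $w_t$ is large enough for Case 1, this difference does not increase when $Z$ grows inside $S_{t-1}-i$. It vanishes at $Z=S_{t-1}-i$ by (6), and so it is nonnegative.

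3. *The couples $(iv|tZ)$.* By (4),
$$\delta f(iv|tZ)=\psi\big((vZ)\cap N\big)-\psi(K).$$
Hence $\Gamma(iv|tZ)=0$ if $v\in T$. If $v\in N$, the value is $0$ by (P1) when $\Delta(iv|K)$ is finite, and $\infty$ otherwise.

4. *The couples $(uv|tZ)$ with $u,v\neq i$.* If $u$ or $v$ is in $T$, the terms with $\psi$ cancel and $\Gamma(uv|tZ)=\Gamma(uv|iZ)$. Let $u=j$ and $v=k$ be in $N$. Then
$$\Gamma(jk|tZ)=\delta f(jk|iZ)+\delta\psi(jk|K)+\Delta(jk|K).$$
There is nothing to prove if $\Delta(jk|K)=\infty$. If $\Delta(ij|kK)=\Delta(ik|jK)=\infty$, the value tends to infinity with $w_t$ by (P3). Up to the symmetry between $j$ and $k$, it remains to consider finite $\Delta(jk|K)$ and $\Delta(ij|kK)$. The chain rule (1), with $i$ and $j$ interchanged, reads
$$\Delta(jk|K)+\Delta(ij|kK)=\Delta(ij|K)+\Delta(jk|iK),$$
so all four terms are finite. By (P1),
$$\delta\psi(jk|K)=\Delta(ij|kK)-\Delta(ij|K)=\Delta(jk|iK)-\Delta(jk|K).$$
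Therefore $\Gamma(jk|tZ)=\Gamma(jk|iZ)\geqslant0$. $\square$

**Proposition 2.** *With $w_t$ as in Lemma 5, the restriction $h$ of $f$ to the finite subsets of $T$ is an integer polymatroid expansion of the balanced weight $\Delta$. Moreover, $h(X|T_K)=f(KX)$ for $K\subseteq N$ and finite $X\subseteq T-T_K$.*

*Proof.* Let $t\in T$. Lemma 5 gives $\delta f(tv|Z)\geqslant0$ for all $v$ and $Z$. Hence the increment $f(tZ)-f(Z)$ is nonincreasing in the finite set $Z\subseteq(N\cup T)-t$. It vanishes for $Z\supseteq N$ by (6), so it is always nonnegative. Thus $h$ is a polymatroid.

Let $X\subseteq T-T_K$ be finite and nonempty. Consider a finite set $Y\subseteq T_K$ that contains, for each $k\in K$, an element of $T_k$ greater than $\max X$. Expand $h(XY)$ and $h(Y)$ by (5). An element of $Y$ above $\max X$ contributes the same term to both. An element $t\in Y$ below $\max X$ contributes zero to both, because $c(t)\in c(Y_{>t})$. An element $t\in X$ contributes $\psi_t(K\cup c(X_{>t}))$ to $h(XY)$. Therefore $h(XY)-h(Y)=f(KX)$. Every finite subset of $T_K$ lies in such a set $Y$, and so $h(X|T_K)=f(KX)$.

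In particular, if $X\subseteq T_i$ has the largest element $t$ and $i\notin K$, then $h(X|T_K)=\psi_t(K)$ by (5). For such $X$, the difference in Definition 4 is $\psi_t(K)-\psi_t(jK)$. If $\Delta(ij|K)$ is finite, this equals $\Delta(ij|K)$ by (P1). Otherwise it is unbounded by (P2), since $T_i$ is infinite and $w_t\geqslant t$. $\square$

## 7. Factors of matroids

The passage from $h$ to a matroid is Helgason's construction [5], which works unchanged on a countable set.

**Lemma 6.** *Let $h$ be an integer polymatroid on $T$. Take disjoint sets $F_t$ of sizes $h(t)$ and write $F_X=\bigcup_{t\in X}F_t$. There is a finitary matroid on $F_T$ in which $F_X$ has rank $h(X)$ for every finite $X\subseteq T$.*

*Proof.* For finite $A\subseteq F_T$, let $r(A)$ be the minimum of $h(Y)+|A-F_Y|$ over the finite sets $Y\subseteq T$. Then $r(\emptyset)=0$, and adding an element raises $r$ by $0$ or $1$. The function $r$ is submodular because $h$ is and
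$$|A-F_X|+|B-F_Y|\geqslant|AB-F_{XY}|+|(A\cap B)-F_{X\cap Y}|.$$
So $r$ is the rank function of a finitary matroid. Finally, $r(F_X)=h(X)$ since $h(X)\leqslant h(Y)+\sum_{t\in X-Y}h(t)$, with equality for $Y=X$. $\square$

**Theorem 1.** *For a weight $\Delta$ over a finite set $N$, the following are equivalent.*

(i) *$\Delta$ is balanced.*

(ii) *$\Delta=\Delta_M$ for a matroid $M$ partitioned over $N$.*

(iii) *$\Delta=\Delta_M$ for a finitary matroid $M$ on an at most countable set, partitioned over $N$.*

*In* (iii)*, the ranks of the contractions $M/E_{N-i}$, $i\in N$, can in addition be prescribed arbitrarily in $\{0,1,\dots,\infty\}$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 1.

Let $\Delta$ be balanced. Take $h$ from Proposition 2 and $M$ from Lemma 6, with the blocks $E_i=F_{T_i}$. Every finite subset of $E_K$ lies in $F_Y$ for a finite set $Y\subseteq T_K$. Hence
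$$r_{M/E_K}(F_X)=h(X|T_K)=f(KX),\qquad X\subseteq T-T_K\text{ finite}.\tag{7}$$
Lemma 3, applied to $E_i$ and $E_j$ in $M/E_K$, now identifies $\Delta_M(ij|K)$ with the supremum in Definition 4. Thus $\Delta_M=\Delta$.

By (6) and (7), each $M/E_{N-i}$ has rank zero. Adding coloops to $E_i$ raises this rank to any desired value and, by Lemma 1, does not change $\Delta_M$. $\square$

*Remark 2.* By Lemma 1, the ranks of the matroids $M/E_{N-i}$ and the weight $\Delta_M$ determine the ranks of all minors $(M/E_K)|E_i$. Theorem 1 therefore describes these ranks as well. Helgason's theorem corresponds to the case in which all the data are finite.

The opposite extreme, in which the weight takes only the values $0$ and $\infty$, answers the question of the introduction.

**Theorem 2.** *A relation over a finite set is a factor of a possibly infinite matroid if and only if it obeys the cycle rule. The matroid can then be taken finitary and at most countable.*

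*Proof.* The zero set of the balanced weight $\Delta_M$ is balanced. Conversely, if $\mathcal L$ is balanced, apply Theorem 1 to $\Delta_{\mathcal L}$. $\square$

**Corollary 1.** *A couple belongs to all factors of matroids that contain a relation $\mathcal L$ if and only if it belongs to the balanced closure of $\mathcal L$. The same is true for finitary matroids.*

*Proof.* Every such factor contains the balanced closure, and the closure is itself a factor of a finitary matroid. $\square$

Thus the semigraphoids $\mathcal C_m$ of Example 1 are not factors of any matroid, while the relation $\mathcal S$ of Example 2 is a factor of an infinite matroid but of no finite one. By Theorem 1 and Example 2, the eight terms of (2) can even be arbitrary nonnegative integers in a finitary matroid. So an identity valid in all finite matroids can fail although all its terms are finite.

The next assertion determines the identities that survive. Its assumption on $\mathcal F$ is harmless, because a balanced weight that is finite on a relation is finite on its balanced closure.

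**Corollary 2.** *Let $\mathcal F$ be a balanced relation over $N$. A homogeneous linear equation among the numbers $\Delta_M(ij|K)$, $(ij|K)\in\mathcal F$, holds in all partitioned matroids in which these numbers are finite if and only if it is a linear combination of the equations of cycles having all labels in $\mathcal F$.*

*Proof.* Sufficiency is Proposition 1. If the equation is not such a combination, it is violated by an integer vector $x$ on $\mathcal F$ that satisfies all these cycle equations. For a large integer $b$, let $\Delta=x+b$ on $\mathcal F$ and $\Delta=\infty$ elsewhere.

A cycle has as many ascents as descents, so $\Delta$ satisfies the equations of the cycles with all labels in $\mathcal F$. Any other cycle has a label outside $\mathcal F$ among both its ascents and its descents, because $\mathcal F$ is balanced. Hence $\Delta$ is balanced, and Theorem 1 applies. Of any two large values of $b$, at least one gives a weight that violates the equation. $\square$

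**Corollary 3.** *Over a set of $n\geqslant4$ elements, there are at least $2^{\lfloor n/2\rfloor2^{n-2}}$ factors of matroids and at most $n^{2^{n+1}}$ factors of finite matroids. The proportion of the latter among the former tends to zero as $n\to\infty$.*

*Proof.* The lower bound counts the subsets of $\mathcal F_P$ in Example 2, with $|P|=\lfloor n/2\rfloor$.

A factor of a finite matroid is a semimatroid. Regard each couple as the linear form $h\mapsto\delta h(ij|K)$ on a space of dimension $d=2^n$. A semimatroid contains every couple in its linear span, so it is determined by at most $d$ of the $R=\binom n2 2^{n-2}\geqslant d$ couples. The number of such choices is at most $(eR/d)^d\leqslant n^{2d}$. $\square$

## 8. Constructions

The following constructions are from [10]. A *minor* of $\mathcal L$ is a relation $\{(ij|K)\in\mathcal R(I);\ (ij|JK)\in\mathcal L\}$ with $I,J\subseteq N$ disjoint. The *dual* of $\mathcal L$ is $\{(ij|K);\ (ij|N-ijK)\in\mathcal L\}$. Let a finite set $\tilde N$ be the disjoint union of nonempty sets $i^\rho$, $i\in N$, and put $K^\rho=\bigcup_{k\in K}k^\rho$. The *factor* of a relation $\mathcal K$ over $\tilde N$ and the *expansion* of a relation $\mathcal L$ over $N$ are
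$$\mathcal K_\rho=\{(ij|K);\ (i^\rho,j^\rho|K^\rho)_\star\subseteq\mathcal K\},\qquad\mathcal L^\rho=\bigcup_{(I,J|K)_\star\subseteq\mathcal L}(I^\rho,J^\rho|K^\rho)_\star .$$

**Proposition 3.** *The class of factors of finitary matroids is closed under intersections, minors, duality, factors and expansions.*

*Proof.* By Theorem 2, this is the class of balanced relations. The cycle rule is evidently preserved by intersections and minors. Taking complements in $N-i$ turns $i$-cycles into $i$-cycles and interchanges ascents with descents, which settles duality. By Lemma 2, passing to a factor amounts to merging blocks.

Expansions of semigraphoids compose, by Corollary 3 of [10]. It therefore suffices to split one element $i$ into $i'$ and $i''$. For each couple outside $\mathcal L^\rho$, we find a factor of a matroid that contains $\mathcal L^\rho$ and omits the couple. Then $\mathcal L^\rho$ is an intersection of balanced relations. The division into cases is that of Lemma 17 in [10], which treats linear semigraphoids.

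The couples $(i'i''|K)$, and no others, are omitted by the factor of the matroid of two parallel elements, one in $E_{i'}$ and one in $E_{i''}$. For the remaining couples, let $M$ be the matroid constructed from $\Delta_{\mathcal L}$ in the proof of Theorem 1. For $A\subseteq E_i$, let $M_A$ be $M$ with $E_i$ split into $E_{i'}=A$ and $E_{i''}=E_i-A$. By Lemma 2, $[M_A]\supseteq\mathcal L^\rho$. Below, $j,k,K$ lie in $N-i$.

If $(i'j|K)$ or $(i'j|i''K)$ is outside $\mathcal L^\rho$, then $(ij|K)\notin\mathcal L$, and $A=E_i$ works. If $(jk|K)$ or $(jk|i'i''K)$ is outside $\mathcal L^\rho$, any $A$ works. Up to the symmetry between $i'$ and $i''$, there remains $(jk|i'K)\notin\mathcal L^\rho$. If $(jk|K)\notin\mathcal L$, take $A=\emptyset$.

Suppose that $(jk|K)\in\mathcal L$. Then $(ij|kK)\notin\mathcal L$, since otherwise $(j,ik|K)_\star\subseteq\mathcal L$ and $(jk|i'K)\in\mathcal L^\rho$. Likewise $(ik|jK)\notin\mathcal L$. Choose $t\in T_i$ and $s\in T_j$ with $s>t$, and take $A=F_t$. By (7) and (5), for $L=K$ and $L=kK$ the rank of $F_s$ in $M/(E_LF_t)$ is
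$$f(stL)-f(tL)=\psi_s(L)+\psi_t(jL)-\psi_t(L).$$
Here $\psi_s(K)=\psi_s(kK)$ by (P1), and $\chi_i=0$. Lemma 3 and (P3) now give
$$\Delta_{M_A}(jk|i'K)\geqslant\delta\psi_t(jk|K)=w_t\,\delta\varphi_i(jk|K)>0.\qquad\square$$

*Remark 3.* The dual of a finitary matroid is in general not finitary [1]. By Proposition 3, this asymmetry cannot be detected by skewness among finitely many blocks.

## 9. Probabilistic, relational and linear representations

Let $\xi=(\xi_i)_{i\in N}$ be random variables with values in arbitrary measurable spaces. Let $[\xi]$ consist of the couples $(ij|K)$ for which $\xi_i$ and $\xi_j$ are conditionally independent given $\xi_K$. If the variables take finitely many values, their entropy function shows that $[\xi]$ is a semimatroid [9].

For a set $Q$ of tuples $x=(x_i)_{i\in N}$, let $[Q]$ consist of the couples $(ij|K)$ for which the projection of $Q$ to $ijK$ is the join of its projections to $iK$ and $jK$. These are the embedded multivalued dependencies of $Q$.

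**Corollary 4.** *For finite $N$, each of the relations $[\xi]$ and $[Q]$ is a factor of an at most countable finitary matroid.*

*Proof.* By Theorem 2 it suffices to verify the cycle rule. For $[Q]$ the argument is that of [13]. Given $x\in Q$, the set $\{y_i;\ y\in Q,\ y_K=x_K\}$ is nonincreasing in $K$, and $(ij|K)\in[Q]$ means that it is the same at $K$ and $jK$ for every $x$. Along an $i$-cycle whose ascents have labels in $[Q]$, this set never shrinks. It is therefore constant, and the descents have labels in $[Q]$ as well.

For a bounded measurable function $g$ of $\xi_i$, let $p_g(K)$ be the $L^2$-norm of the conditional expectation of $g$ given $\xi_K$. Then $p_g(K)\leqslant p_g(jK)$, with equality exactly when the two conditional expectations agree almost surely. So $(ij|K)\in[\xi]$ if and only if equality holds for all $g$. Along an $i$-cycle whose ascents have labels in $[\xi]$, each $p_g$ never increases. It is therefore constant, and the descents have labels in $[\xi]$. $\square$

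*Remark 4.* A variable $\xi_i$ with values in a standard Borel space can be encoded by binary variables indexed by $T_i$. Their joint entropy is a polymatroid $h$ on $T$, and $(ij|K)\in[\xi]$ exactly when the supremum in Definition 4 vanishes. By Proposition 2, every balanced relation is obtained in this manner from some polymatroid on $T$, not necessarily an entropy function. Hence the polymatroid inequalities for $h$ alone yield the cycle rule and no further inference rule. In particular, they do not suffice to extend the entropy proof of the rule in [14] to general random variables.

*Remark 5.* The matroid in Theorem 2 cannot always be taken linear, even in infinite dimension. Let subspaces $D_1,\dots,D_4$ of a vector space satisfy $(12|\emptyset)$, $(34|1)$ and $(34|2)$. Then $D_3\cap D_4\subseteq D_1\cap D_2=\{0\}$, so they also satisfy $(34|\emptyset)$. The relation $\mathcal S$ of Example 2 contains the first three couples but not the last.
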